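# The Price of Replacing a Set by a Point

Claude

*Autonomous unpublished manuscript*

## Abstract

In sets clustering, the input is a collection of point sets in $\mathbb{R}^d$, and each set must be served as a whole by one of $k$ centers. A set pays the $\ell_q$ norm of the distances from its points to its center, and the objective is the $\ell_s$ norm of these payments. Most known algorithms replace each set by one weighted point and then call an ordinary clustering algorithm. For $k$-means, where $s=q=2$, this loses nothing. We ask how much must be lost for the other objectives, when the point and its weight are chosen as well as possible.

We answer this exactly for all $s,q\in[1,\infty]$ and all $d\ge2$. The loss is $2^{|1/2-1/s|+|1/2-1/q|}$, except that it is $\sqrt2$ when $q=\infty$ and $s<2$. We also show that the loss is at most $2$ when each set has its own arbitrary monotone norm. The reason is a dimension-free analogue of John's theorem: every monotone norm of the distances to a point set is within a factor $\sqrt2$ of the weighted distance to a single point of $\mathbb{R}^{d+1}$. For constant $\varepsilon>0$, a point achieving $\sqrt2+\varepsilon$ can be found in randomized linear time with a constant number of oracle calls to the norm. Finally, for minimizing the maximum sum of distances we give a $2$-approximation in every dimension, improving a $(3+\varepsilon)$-approximation in the plane.

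**2012 ACM Subject Classification** Theory of computation → Computational geometry

**Keywords and phrases** Sets clustering, $k$-center, $k$-median, $k$-means, John's theorem

## 1 Introduction

The $k$-median, $k$-means, and $k$-center problems ask for $k$ centers minimizing, respectively, the $\ell_1$, $\ell_2$, and $\ell_\infty$ norm of the distances from the input points to their centers. Many algorithms are available for them. In $\mathbb{R}^d$, the first two have approximation schemes whose running time is linear in the number of points [9, 13]. For $k$-center, a greedy algorithm achieves ratio $2$ [8], and a ratio below about $1.82$ is NP-hard already in the plane [6]. Closing this gap is a well known open problem [3]. It is therefore attractive to handle more complicated objects by turning each of them into a point.

### Replacing Sets by Points

In the *sets clustering problem*, studied by Xu and Xu [20] and by Hossain and Raichel [10], the objects are point sets $\mathcal P=\{P_1,\dots,P_m\}$ of total size $n$. We write $cost_{s,q}$ for the objective that takes the $\ell_q$ norm of the distances within each set and the $\ell_s$ norm across sets. Both papers replace a set by its own best center: the centroid, the 1-median, or the center of the minimum enclosing ball. Hossain and Raichel prove that for $k$-means any $\alpha$-approximation on the centroids is an $\alpha$-approximation on the sets. For the other objectives the known reductions lose a constant factor. This leaves open whether the loss is necessary, and whether the best center of a set is the right point to represent it.

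Say that a rule replacing each set by a weighted point has *loss* $\lambda$ if it turns every $\alpha$-approximation for the points into a $\lambda\alpha$-approximation for the sets. Let $price(s,q)$ be the smallest possible loss, and put $\kappa(t)=2^{|1/2-1/t|}$. We prove that for every $d\ge2$,

$$
price(s,q)=\begin{cases}\sqrt2 & \text{if } q=\infty \text{ and } s<2,\\ \kappa(s)\,\kappa(q)&\text{otherwise.}\end{cases}
$$

The lower bounds hold for all rules, with no assumption of symmetry, continuity, or efficiency. They need only $\alpha$ arbitrarily close to $1$, and the comparisons below are for this range.

- **$k$-means:** The reduction of [10] is the only lossless case, since $price(s,q)=1$ only for $s=q=2$.
- **$k$-median:** For $cost_{1,1}$ the reduction of [20] loses a factor $3$, and the price is $2$. For $cost_{1,\infty}$ the bound in [10] is $2$, and the price is $\sqrt2$.
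- **$k$-center:** For $cost_{\infty,1}$ the reduction of [10] to weighted $k$-center loses a factor $3$, and the price is $2$. The best algorithm in [10] for this objective is a $(3+\varepsilon)$-approximation in the plane, and improving its large running time is left open. Section 6 gives a $2$-approximation in every dimension, and a $(2+\varepsilon)$-approximation in $O(dnk\log(\varepsilon^{-1}\log n))$ time.
- **Monotone norms:** A set may instead pay the sum of its ten largest distances, a weighted maximum, or a nested combination of sums and maxima. Section 3 shows that any such cost is within a factor $\sqrt2$ of the weighted distance to one point, placed at some height above $\mathbb{R}^d$. Section 4 computes such a point. The resulting loss is $\sqrt2\,\kappa(s)\le2$. If the heights are kept, it is $\sqrt2$ for every monotone global norm and under any constraints on the clustering.

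The price measures reductions to points, and it is not a hardness bound. An algorithm that keeps the sets can view them as clients in an abstract metric and use methods such as those of [5]. The advantage of a reduction is that each set is processed on its own, shrinks to $O(d)$ numbers, and can be passed to any existing algorithm.

The closest earlier results concern a single center. For $k=1$ on the line, Filos-Ratsikas et al. [7] study the choice of one representative per group, and obtain a tight factor $2$ for sums using a truncated average. For $s=q=1$, our upper bound can also be derived, by a minimax argument, from an inequality of Naor and Oleszkiewicz [17]. In aggregate nearest neighbor search, querying the center of the minimum enclosing ball gives ratio $\sqrt2$ for the maximum [15], and querying the 1-median gives ratio $3$ for the sum [16]. Our rule for $q=\infty$ uses the same standard property of that ball.

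Our proofs borrow several classical ideas. The constants $\sqrt2$ and $\kappa(q)$ are those of the theorems of John [11] and Lewis [14] for *two-dimensional* normed spaces. Those theorems give our representatives when $d=1$, and we show that the constants do not grow with $d$. The iteration in Section 3 follows Khachiyan's rounding algorithm [12]. The search in Section 4 guesses good directions by sampling, in the spirit of [2], and Section 4.1 uses a variant of conformal centering [4]. An extra coordinate is also used to store residual distances in the coresets of [19].

## 2 Setup

Point sets are finite and nonempty. They may contain repeated points, and a collection may contain repeated sets. We identify $\mathbb{R}^d$ with $\mathbb{R}^d\times\{0\}\subset\mathbb{R}^{d+1}$, and $\|\cdot\|$ is the Euclidean norm. Running times count operations on real numbers, including powers.

A norm $N$ is *monotone* if $N(v)\le N(v')$ whenever $|v_i|\le|v'_i|$ for all $i$. For every $v\ge0$ there is a vector $z\ge0$ with $\langle z,v\rangle=N(v)$ and $\langle z,v'\rangle\le N(v')$ for all $v'$. (Take the coordinatewise absolute value of a subgradient.) We say that $z$ *supports* $v$. An *oracle call* returns such a $z$, and hence also $N(v)$.

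The local cost of a set $P=\{p_1,\dots,p_n\}$ with a monotone norm $N$ is

$$f(y)=f(y,P)=N(\|y-p_1\|,\dots,\|y-p_n\|).$$

Centers always lie in $\mathbb{R}^d$, but we evaluate $f$ at any $y\in\mathbb{R}^{d+1}$.

A *clustering* $C$ of $\mathcal P=\{P_1,\dots,P_m\}$ assigns to each $P_i$ a center $c_i\in\mathbb{R}^d$, using at most $k$ distinct centers. Its cost is the $\ell_s$ norm of $(f(c_i,P_i))_i$, and $opt$ denotes the minimum cost. When all local norms are $\ell_q$, this cost is $cost_{s,q}(C,\mathcal P)$. The notation agrees with [10] for $s,q\in\{1,\infty\}$, and the $k$-means objective of [10] is the square of $cost_{2,2}$.

▶ **Definition 1.** *A* rule *maps each set $P$ to a point $x(P)\in\mathbb{R}^d$ and a weight $w(P)>0$. The* point cost *of a clustering is*

$$pcost(C)=\big\|\big(w(P_i)\,\|c_i-x(P_i)\|\big)_i\big\|_s .$$

*The rule has* loss $\lambda$ *if, for all $\mathcal P$, $k$, and $\alpha\ge1$, every clustering whose point cost is at most $\alpha$ times the minimum has cost at most $\lambda\alpha\cdot opt$. The infimum of the losses of all rules for $cost_{s,q}$ is $price(s,q)$.*

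▶ **Definition 2.** *A* representative *of $P$ with* distortion $D$ *is a triple $(x,h,w)$, with $x\in\mathbb{R}^d$, $h\ge0$, and $w>0$, such that for all $c\in\mathbb{R}^d$,*

$$w\sqrt{h^2+\|c-x\|^2}\ \le\ f(c)\ \le\ D\,w\sqrt{h^2+\|c-x\|^2}.$$

The square root is the distance from $c$ to the point $(x,h)\in\mathbb{R}^{d+1}$.

Let $W=N(1,\dots,1)$, let $z$ support $(1,\dots,1)$, and let $\bar p=\sum_i z_ip_i/W$. For $\ell_q$ we have $W=|P|^{1/q}$, and $\bar p$ can be taken to be the centroid.

▶ **Observation 3.** *For all $y,y'\in\mathbb{R}^{d+1}$,*

$$f(y)\le f(y')+W\|y-y'\|,\qquad W\|y-\bar p\|\le f(y),\qquad f(\bar p)\le2f(y).$$

**Proof.** The first inequality follows from the triangle inequality and monotonicity. Since $\sum_i z_i=W$, we have $W\|y-\bar p\|\le\sum_i z_i\|y-p_i\|\le f(y)$. The third inequality follows from the first two. ◀

Put $h_0=f(\bar p)/W$. Observation 3 gives

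$$f(y)^2\ge\tfrac15W^2\big(h_0^2+\|y-\bar p\|^2\big)\qquad\text{and}\qquad f\big((\bar p,\pm h_0)\big)\le2Wh_0. \tag{1}$$

If $h_0=0$, then all points of $P$ coincide and $(\bar p,0,W)$ has distortion $1$. In Sections 3 and 4 we consider a single set of $n$ points and assume $h_0>0$.

## 3 Representatives for Monotone Norms

A convex function lies above its tangent planes. For $f$ more is true: at every point, $f^2$ is supported from below by a quadratic whose second order term is the same in all directions.

▶ **Lemma 4.** *For every $y_0\in\mathbb{R}^{d+1}$ there is a vector $v$ such that for all $y\in\mathbb{R}^{d+1}$,*

$$f(y)^2\ge f(y_0)^2-2f(y_0)\langle v,y-y_0\rangle+\|v\|^2\|y-y_0\|^2 .$$

**Proof.** Translate so that $y_0=0$. Write $p_i=r_iu_i$ with $r_i\ge0$ and $\|u_i\|=1$. Let $z$ support $(r_1,\dots,r_n)$, and set $v=\sum_i z_iu_i$. The claim is trivial for $y=0$. Otherwise let $y^*=y/\|y\|^2$. Expanding squares shows that $\|y-p_i\|=\|y\|\cdot\|r_iy^*-u_i\|$. Hence

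$$f(y)\ge\sum_i z_i\|y-p_i\|\ge\|y\|\cdot\Big\|\sum_i z_i(r_iy^*-u_i)\Big\|=\|y\|\cdot\|f(0)\,y^*-v\|,$$

and squaring gives the claim. ◀

As a consequence, finitely many values of $f$ bound it from above everywhere.

▶ **Definition 5.** *Let $Y$ be a random point of $\mathbb{R}^{d+1}$ with finite support, mean $x\in\mathbb{R}^d$, and $h=(\mathbb E\|Y-x\|^2)^{1/2}>0$. Let $\tau=\mathbb Ef(Y)^2$. We call $(x,h,\tau)$ a* certificate*, and $\tau/h$ its* potential*.*

▶ **Lemma 6.** *If $(x,h,\tau)$ is a certificate, then $f(y)^2\le\tau\,(1+\|y-x\|^2/h^2)$ for all $y\in\mathbb{R}^{d+1}$.*

**Proof.** Apply Lemma 4 at $y$, evaluate the inequality at $Y$, and take expectations. With $r=\|y-x\|$ we obtain

$$\tau\ \ge\ f(y)^2-2f(y)\|v\|r+\|v\|^2(r^2+h^2)\ \ge\ f(y)^2\frac{h^2}{r^2+h^2},$$

where the last step minimizes over $\|v\|$. ◀

We now show that if $f^2$ falls noticeably below half of this bound anywhere, then the certificate can be improved.

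▶ **Lemma 7.** *Let $(x,h,\tau)$ be a certificate, let $0<\gamma<1$, and suppose that $y\in\mathbb{R}^{d+1}$ satisfies*

$$f(y)^2\le(1-\gamma)\,\frac\tau2\,\Big(1+\frac{\|y-x\|^2}{h^2}\Big). \tag{2}$$

*From $x,h,\tau,y$, and $f(y)$, one can compute in $O(d)$ time a certificate whose potential is at most $\sqrt{1-\gamma^2/2}\cdot\tau/h$.*

**Proof.** Translations of $\mathbb{R}^d$ and scalings preserve (2) and ratios of potentials, so assume $x=0$ and $h=1$. Write $y=(c,\zeta)$ with $c\in\mathbb{R}^d$, and let $\theta=2\gamma/(1+\|y\|^2)$. Let $Y'$ equal $Y$ with probability $1/(1+\theta)$, and otherwise equal $(c,\pm\zeta)$ with a uniformly random sign. Both signs give the same value of $f$. The new certificate therefore has

$$x'=\frac{\theta c}{1+\theta},\qquad \tau'=\frac{\tau+\theta f(y)^2}{1+\theta}\le\tau\,\frac{1+\gamma-\gamma^2}{1+\theta},$$

$$h'^2=\frac{1+\theta\|y\|^2}{1+\theta}-\frac{\theta^2\|c\|^2}{(1+\theta)^2}\ \ge\ \frac{1+\theta(1+\|y\|^2)}{(1+\theta)^2}=\frac{1+2\gamma}{(1+\theta)^2}.$$

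It follows that

$$\Big(\frac{\tau'}{h'\tau}\Big)^2\le\frac{(1+\gamma-\gamma^2)^2}{1+2\gamma}=1-\gamma^2\,\frac{1+2\gamma-\gamma^2}{1+2\gamma}\le1-\frac{\gamma^2}2.\qquad ◀$$

▶ **Theorem 8.** *Every point set in $\mathbb{R}^d$, with any monotone norm, has a representative with distortion $\sqrt2$.*

**Proof.** Start with $Y$ uniform on the two points $(\bar p,\pm h_0)$. By (1), its potential is at most $4W^2h_0$. Also by (1), every certificate satisfies

$$\frac\tau h\ \ge\ \frac{W^2\,(h_0^2+h^2+\|x-\bar p\|^2)}{5h}\ \ge\ \frac25W^2h_0. \tag{3}$$

Fix $\gamma$ and apply Lemma 7 for as long as some $y$ satisfies (2). The potential can drop by a factor of at most $10$ in total, so this stops after at most $2\ln(100)/\gamma^2<10/\gamma^2$ steps. By Lemma 6, the final certificate satisfies

$$(1-\gamma)\frac{\tau}{2h^2}\big(h^2+\|c-x\|^2\big)\le f(c)^2\le\frac{\tau}{h^2}\big(h^2+\|c-x\|^2\big)\qquad\text{for all }c\in\mathbb{R}^d .$$

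Its potential lies in $[\frac25W^2h_0,\,4W^2h_0]$, so (3) gives $h_0^2+h^2+\|x-\bar p\|^2\le20h_0h$. Thus $(x,h,\tau)$ lies in a compact set, independent of $\gamma$, on which $h$ and $\tau$ are positive. Take a limit point as $\gamma\to0$, and set $w=\sqrt{\tau/2}\,/h$. ◀

Since the guarantee holds for each set and each center separately, it is unaffected by the rest of the problem.

▶ **Corollary 9.** *Give each $P_i$ its own monotone norm, combine the local costs by any monotone norm, and restrict the feasible clusterings in any way, for example by capacities or candidate centers. Replace $P_i$ by the point $(x_i,h_i)\in\mathbb{R}^{d+1}$ with weight $w_i$ from Theorem 8, keeping the same feasible clusterings. Then every $\alpha$-approximation for the points is a $\sqrt2\,\alpha$-approximation for the sets.*

## 4 Computing Representatives

To make Theorem 8 algorithmic we must search for a point satisfying (2). This is a nonconvex problem, and we first move it to the unit ball.

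Translate and scale so that the current $(x,h)$ is $(0,1)$. For $y=(c,\zeta)$ with $\zeta\ge0$, define

$$\sigma(y)=\frac{(2c,\ \|y\|^2-1)}{1+\|y\|^2}\in\mathbb{R}^{d+1}.$$

Direct expansion shows that for every $p\in\mathbb{R}^d$,

$$\sqrt{1-\|\sigma(y)\|^2}=\frac{2\zeta}{1+\|y\|^2},\qquad \|y-p\|^2=(1+\|y\|^2)(1+\|p\|^2)\,\frac{1-\langle\sigma(y),\sigma(p)\rangle}2. \tag{4}$$

On $\mathbb{R}^d$, the map $\sigma$ is the stereographic map into the unit sphere. It sends the open upper halfspace onto the open unit ball, with inverse $u=(u',u_{d+1})\mapsto(u',\sqrt{1-\|u\|^2})/(1-u_{d+1})$.

Let $\sigma_i=\sigma(p_i)$ and $a_i=\sqrt{1+\|p_i\|^2}$. For $\|u\|\le1$, let $t_i(u)=(1-\langle u,\sigma_i\rangle)/2\in[0,1]$, and define

$$G(u)=N\Big(a_1\sqrt{t_1(u)},\dots,a_n\sqrt{t_n(u)}\Big).$$

By (4), $G(\sigma(y))=f(y)/\sqrt{1+\|y\|^2}$.

Fix $0<\varepsilon\le1/2$, and set $\delta=\varepsilon/8$, $\eta=\delta^2/2$, and $T=\lceil\eta^{-2}\rceil$. Let $B$ be the ball of radius $1-2\delta^2$ about the origin.

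**Algorithm 1** **walk**$(P,\tau,\varepsilon)$.

```
Set u = 0.
repeat T + 1 times
    if G(u) ≤ (1 − ε/2)·sqrt(τ/2) then return u
    Let z support the vector (a_i·sqrt(t_i(u)))_i.
    Sample an index i with probability proportional to z_i·a_i.
    Set u to the point of B nearest to u + η·σ_i.
return "fail"
```

▶ **Lemma 10.** *Let $(0,1,\tau)$ be a certificate. If $G(\sigma(c))\le(1-\varepsilon)\sqrt{\tau/2}$ for some $c\in\mathbb{R}^d$, then* **walk** *returns a point with probability at least $(\delta/2)^T$.*

**Proof.** Let $A=N(a_1,\dots,a_n)=f((0,1))$. Lemma 6 gives $A\le\sqrt{2\tau}$, and so $2\delta A\le(\varepsilon/2)\sqrt{\tau/2}$. Let $u^*=(1-2\delta^2)\sigma(c)\in B$. Since $t_i(u^*)\le t_i(\sigma(c))+\delta^2$, we have $G(u^*)\le G(\sigma(c))+\delta A$. Hence, whenever the walk does not return its current point $u$, we have $G(u)>G(u^*)+\delta A$.

In that case put $\Delta_i=\sqrt{t_i(u)}-\sqrt{t_i(u^*)}\le1$. By the choice of $z$,

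$$\sum_i z_ia_i\Delta_i\ge G(u)-G(u^*)>\delta A\ge\delta\sum_i z_ia_i .$$

The sampled index thus has $\mathbb E\Delta_i>\delta$, so $\Delta_i\ge\delta/2$ with probability at least $\delta/2$. Call such a step *good*. In a good step,

$$\langle u^*-u,\sigma_i\rangle=2\big(t_i(u)-t_i(u^*)\big)\ge2\Delta_i^2\ge\eta,$$

and therefore $\|u+\eta\sigma_i-u^*\|^2\le\|u-u^*\|^2-\eta^2$. Projecting onto $B$ does not increase the distance to $u^*$.

Initially $\|u-u^*\|<1$, so the walk cannot begin with $T$ good steps. With probability at least $(\delta/2)^T$, all of its first $T$ steps that are actually taken are good. In that event it must return a point. ◀

▶ **Theorem 11.** *For any monotone norm and $0<\varepsilon,\xi\le1/2$, let $K=2^{O(\varepsilon^{-4}\log(1/\varepsilon))}\log(1/\xi)$. With probability at least $1-\xi$, a representative with distortion $\sqrt2/(1-\varepsilon)$ can be computed using $K$ oracle calls and $O(Kdn)$ time.*

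**Proof.** Start from the certificate used in Theorem 8. In each round, normalize the coordinates and run $R$ independent walks. If some walk returns $u$, then $y=\sigma^{-1}(u)$ satisfies (2) with $\gamma=\varepsilon/2$. We then apply Lemma 7 and begin a new round. If all walks fail, we output $(x,h,w)$ with $w=(1-\varepsilon)\sqrt{\tau/2}\,/h$, in the original coordinates.

As in Theorem 8, there are at most $J=40/\varepsilon^2+1$ rounds. The upper inequality of Definition 2 always holds by Lemma 6. If the lower inequality is violated in some round, then by Lemma 10 we stop in that round with probability at most $\exp(-R(\delta/2)^T)$. It suffices to take $R=\lceil(2/\delta)^T\ln(J/\xi)\rceil$. Each step of a walk uses one oracle call and $O(dn)$ time. ◀

### 4.1 Improvement for $\ell_q$ Norms

For $\ell_q$ norms the distortion can be reduced, by choosing $(x,h)$ so that the points $\sigma_i$ are balanced around the origin.

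▶ **Theorem 12.** *For $1\le q<\infty$, every point set with the $\ell_q$ norm has a representative with distortion $\kappa(q)$. For constant $q$, one with distortion $(1+\varepsilon)\kappa(q)$ can be computed deterministically in $O(dn/\varepsilon^2)$ time.*

**Proof.** Consider any $(x,h)$ with $h>0$, and normalize it to $(0,1)$. Let $\mathbb E$ average over $i$ with probabilities proportional to $a_i^q$, and let $b=\mathbb E\sigma_i$. With $A=(\sum_i a_i^q)^{1/q}$, equation (4) gives, for $c\in\mathbb{R}^d$,

$$f(c)=A\sqrt{1+\|c\|^2}\ \big(\mathbb E\,t_i(\sigma(c))^{q/2}\big)^{1/q}.$$

The numbers $t_i(\sigma(c))$ lie in $[0,1]$, and their mean $\mu$ is within $\|b\|/2$ of $1/2$. By Jensen's inequality, and by comparing $t^{q/2}$ with $t$ on $[0,1]$, the last factor lies between $\mu^{1/2}$ and $\mu^{1/q}$. So if $\|b\|<1$, a suitable weight gives a representative at $(x,h)$ with distortion $\kappa(q)\frac{1+\|b\|}{1-\|b\|}$.

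It remains to make $b$ small. For $y=(c,\zeta)$ with $\zeta>0$, let $\Phi(y)=(f(y)^2/\zeta)^{q/2}$. By (1), $\Phi$ has compact sublevel sets, and $\Phi((\bar p,h_0))\le10^{q/2}\min\Phi$. Normalizing does not change ratios of values of $\Phi$. By (4) and Taylor's theorem, there is a constant $K_q\ge q$, depending only on $q$, such that for $\|u\|\le1/2$,

$$\frac{\Phi(\sigma^{-1}(u))}{\Phi((0,1))}=\frac{\mathbb E\,(1-\langle u,\sigma_i\rangle)^{q/2}}{(1-\|u\|^2)^{q/4}}\le1-\frac q2\langle u,b\rangle+K_q\|u\|^2 .$$

For $u=qb/(4K_q)$, the right side equals $1-q^2\|b\|^2/(16K_q)$. Hence $b=0$ at a minimizer of $\Phi$, which proves the first claim. For the second, start at $(\bar p,h_0)$ and repeatedly move to $\sigma^{-1}(u)$ and renormalize. Within $O(1/\varepsilon^2)$ moves, each taking $O(dn)$ time, we reach $\|b\|\le\varepsilon/3$. This suffices for $\varepsilon\le1$. ◀

## 5 The Price of Replacing Sets by Points

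We now discard the heights, which leaves an ordinary weighted clustering instance in $\mathbb{R}^d$.

▶ **Lemma 13.** *Suppose there are constants $\beta,\lambda>0$ such that every set $P$ has a triple $(x,h,w)$ with*

$$\beta\,w\,\big\|(h,\|c-x\|)\big\|_s\le f(c,P)\le\lambda\beta\,w\,\big\|(h,\|c-x\|)\big\|_s\qquad\text{for all }c\in\mathbb{R}^d .$$

*Then the rule $P\mapsto(x,w)$ has loss $\lambda$. In particular, representatives with distortion $D$ give a rule with loss $D\,\kappa(s)$.*

**Proof.** Let $H=\|(w_ih_i)_i\|_s$, which does not depend on the clustering. Taking the $\ell_s$ norm over the sets shows that the cost of any $C$ lies between $\beta\|(H,pcost(C))\|_s$ and $\lambda$ times this quantity. If $C^*$ has cost $opt$ and $pcost(C)\le\alpha\cdot pcost(C^*)$, then the cost of $C$ is at most

$$\lambda\beta\,\|(H,pcost(C))\|_s\le\lambda\alpha\beta\,\|(H,pcost(C^*))\|_s\le\lambda\alpha\cdot opt .$$

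For the last statement, the ratio of the $\ell_2$ norm to the $\ell_s$ norm on $\mathbb{R}^2$ lies between $1$ and $2^{1/2-1/s}$. ◀

▶ **Theorem 14.** *For all $d\ge2$ and $s,q\in[1,\infty]$, we have $price(s,q)=\sqrt2$ if $q=\infty$ and $s<2$, and $price(s,q)=\kappa(s)\kappa(q)$ otherwise.*

**Proof of the upper bound.** For finite $q$, combine Theorem 12 with Lemma 13.

For $q=\infty$, let $x$ and $h$ be the center and radius of the minimum enclosing ball of $P$, and let $w=1$. Every closed halfspace with $x$ on its boundary contains a point of $P$ at distance $h$ from $x$ (see [2]). Together with the triangle inequality, this gives

$$\sqrt{h^2+\|c-x\|^2}\le f(c)\le h+\|c-x\|. \tag{5}$$

So $(x,h,1)$ has distortion $\sqrt2=\kappa(\infty)$, which settles $s\ge2$. For $s<2$, (5) places $f(c)$ between $2^{1/2-1/s}$ and $2^{1-1/s}$ times $\|(h,\|c-x\|)\|_s$. Lemma 13 then gives loss $\sqrt2$. ◀

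The lower bound is proved in Section 5.1. We first record the running times.

▶ **Corollary 15.** *Let $q$ and $\varepsilon>0$ be constants. After $O(dn)$ time, one call to an $\alpha$-approximation algorithm on $m$ weighted points of $\mathbb{R}^d$ gives a $(1+\varepsilon)\,price(s,q)\,\alpha$-approximation for $cost_{s,q}$.*

*For arbitrary monotone local norms, the ratio is $(1+\varepsilon)\sqrt2\,\kappa(s)\,\alpha$ with probability at least $1-1/m$. This takes $O(dn\log m)$ time and $O(\log m)$ oracle calls per set.*

**Proof.** Apply Lemma 13 with Theorem 12, or with Theorem 11 and $\xi=1/m^2$. For $q=\infty$, compute a $(1+\varepsilon^2)$-approximate minimum enclosing ball of each set in linear time [1]. By (5), its center is within $2\varepsilon h$ of $x$. Using this ball therefore changes $\|(h,\|c-x\|)\|_s$ by a factor $1\pm O(\varepsilon)$. In each case, rescale $\varepsilon$ by a constant. ◀

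### 5.1 Lower Bounds

Fix a rule with finite loss $\lambda$ for $cost_{s,q}$. Let $Q=-Q$ be a symmetric set, let $W=|Q|^{1/q}$, and let $\varphi(c)=f(c,Q)/W$. Assume that $Q$ is scaled so that $\varphi(0)=1$. The function $\varphi$ is convex and even, so Observation 3 gives

$$\max(1,\|c\|)\le\varphi(c)\le1+\|c\|,\qquad\max\big(\varphi(x+c),\varphi(x-c)\big)\ge\varphi(c). \tag{6}$$

The second inequality holds because $c$ is the midpoint of $c+x$ and $c-x$.

An instance consisting of a single set $P$ shows that $f(x(P),P)\le\lambda\min_c f(c,P)$. Hence $x(\{p\})=p$ for singletons. By (6), it also follows that a *copy* $t+\rho Q$, with center $t$ and scale $\rho>0$, is mapped to within distance $\lambda\rho$ of $t$.

All our instances have $k=2$ and three distinct sets, some of them repeated. When minimizing the point cost, $M$ repetitions of a point of weight $w$ act as one point of weight $M^{1/s}w$. Two of the three resulting points must share a center. If these points are $x_1,x_2,x_3$ with weights $v_1,v_2,v_3$, the triangle inequality gives

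$$\min_C pcost(C)\ \ge\ \min_{i\ne j}\frac{\|x_i-x_j\|}{1/v_i+1/v_j}. \tag{7}$$

▶ **Lemma 16.** *If $s<\infty$, then $\lambda\ge\varphi(e)/2^{1/s}$ and $\lambda\ge2^{1/s}/\varphi(e)$ for every unit vector $e$.*

**Proof.** Let $M$ be a large integer and let $L=M^{1/s}$. Take two translates of $Q$ whose centers are $L$ apart, and let $\omega$ be the smaller of their weights. We call them $P$ and $Z$, in an order chosen below. Put the origin at the center of $P$, and write $x=x(P)$.

We will also choose a point $c$ with $\|c-x\|\ge1$ and $\|c\|\le\lambda+1$. The instance contains $P$ repeated $M$ times and $Z$ once. It also contains the singleton $\{c\}$, repeated until its combined weight is at least $L^2\omega$. The points $x$, $x(Z)$, and $c$ then have weights at least $L\omega$, $\omega$, and $L^2\omega$. Also, $x(Z)$ is at distance $L\pm O(1)$ from the other two. By (7), the minimum point cost is at least $(1-o(1))L\omega$ as $M\to\infty$.

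For the first bound, let $P$ be a translate of weight $\omega$. By (6), we can choose $c=x\pm e$ with $\varphi(c)\ge\varphi(e)$. Open the centers $c$ and $x(Z)$, and serve $P$ from $c$. This clustering has point cost $L\omega$, so it is a $(1+o(1))$-approximation for the points. Its cost is at least $LW\varphi(e)$. On the other hand, opening $c$ and the origin shows that

$$opt\le W\big(L^s+(L+1)^s\big)^{1/s}=(1+o(1))\,2^{1/s}LW .$$

For the second bound, let $Z$ be a translate of weight $\omega$. Choose $c=\pm e$ with $\|c-x\|\ge1$. Open the centers $c$ and $x$, and serve both $P$ and $Z$ from $x$. The point cost is $(1+o(1))L\omega$, so this is again a $(1+o(1))$-approximation. By (6), its cost is at least $W(L^s+(L-O(1))^s)^{1/s}$. On the other hand, opening $c$ and the center of $Z$ shows that $opt\le W(L^s\varphi(e)^s+1)^{1/s}$.

Letting $M\to\infty$ proves both bounds. ◀

For $s=\infty$, repeating a set does not increase its weight, so a different argument is needed.

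▶ **Lemma 17.** *If $s=\infty$, then $\lambda\ge\varphi(e)$ for every unit vector $e$.*

**Proof.** Here (7) is an equality. Denote its value by $\pi$. An optimal clustering of the points serves the minimizing pair from the point of their segment at weighted distance $\pi$ from both. The third point has its own center, which may be placed anywhere within weighted distance $\pi$ of it.

We first claim that all singletons far enough from the origin have weight at least some $w_0>0$. Otherwise there is a sequence of points $p$ with $\|p\|\to\infty$ and $w(\{p\})\to0$. For the instance $\{0\},\{e\},\{p\}$ we then have $\pi/w(\{p\})\to\infty$. Some optimal clustering of the points serves $p$ from distance $\pi/w(\{p\})$. Since $opt\le1/2$, this contradicts the finiteness of $\lambda$.

Now fix a small $\varepsilon>0$, and let $\omega$ be the infimum of the weights of all copies of $Q$. If $\omega>0$, choose a copy $P$ with $w(P)\le(1+\varepsilon)\omega$. If $\omega=0$, choose one with $w(P)\le w_0$. Let $\rho$ be the scale of $P$.

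Take two points at distance $2\rho$ from each other, very far from $P$ and from the origin. If $\omega>0$, let $Z$ and $Z'$ be the copies of scale $\varepsilon\rho$ centered at these points. If $\omega=0$, let them be the singletons at these points. In both cases $w(Z),w(Z')\ge w(P)/(1+\varepsilon)$. The instance $P,Z,Z'$ therefore has

$$opt\le(1+\varepsilon)W\rho\qquad\text{and}\qquad\frac{\pi}{w(P)}\ge\rho',\quad\text{where }\rho'=\rho\,\frac{1-\lambda\varepsilon}{1+\varepsilon}.$$

Suppose that the minimizing pair in (7) contains $x(P)$. Then $x(P)$ is served from a distance of at least $1/(2+\varepsilon)$ times the distance to its partner. For $Z$ and $Z'$ far enough away, the cost exceeds $\lambda\cdot opt$, which is impossible.

So $P$ has its own center, and we may place it at either of the points $x(P)\pm\rho'e$. By (6), one of them has cost at least $W\rho\,\varphi(\rho'e/\rho)$. Letting $\varepsilon\to0$ proves the lemma. ◀

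**Proof of the lower bound in Theorem 14.** Let $e$ be a unit vector. For $Q=\{e,-e\}$ we have $\varphi(e)=2^{1-1/q}$. For finite $q$, also consider the set consisting of $n-2$ points at the origin and the two points $\pm\ell e$, where $\ell=(n/2)^{1/q}$. This set has $\varphi(0)=1$, and as $n\to\infty$,

$$\varphi(e)^q=\frac{n-2+(\ell+1)^q+(\ell-1)^q}{n}\longrightarrow2 .$$

The two values $2^{1-1/q}$ and $2^{1/q}$ equal $\sqrt2\,\kappa(q)$ and $\sqrt2/\kappa(q)$ in some order. For $s\ge2$, use the larger value in the first bound of Lemma 16, or in Lemma 17. For $s<2$, use the smaller value in the second bound of Lemma 16. Either way, $\lambda\ge\kappa(s)\kappa(q)$. This also covers $q=\infty$ with $s\ge2$, since the larger value then comes from $\{e,-e\}$.

It remains to consider $q=\infty$ and $s<2$. Let $Q=\{e,-e\}$, let $x=x(Q)$, and let $e'$ be a unit vector orthogonal to $e$. Choose $c=\pm e$ and $c'=\pm e'$ so that

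$$\|x-c\|^2\le1+\|x\|^2\le\|x-c'\|^2 .$$

The instance contains $Q$ once, and each of $\{c\}$ and $\{c'\}$ repeated $M$ times. Open $c$ and $c'$, and serve $Q$ from $c$. By (7), this is a $(1+o(1))$-approximation for the points as $M\to\infty$. Its cost is $2$, while serving $Q$ from $c'$ costs $\sqrt2$. Hence $\lambda\ge\sqrt2$. ◀

▶ **Remark 18.** Taking $s=2$ in Lemma 13 and Theorem 14 shows that the distortions in Theorems 8 and 12 are optimal. Taking $q=1$ shows that the loss $\sqrt2\,\kappa(s)$ for arbitrary monotone norms is optimal for every $s$.

▶ **Remark 19.** One could use the points only to choose the centers, and then move each set to its cheapest center, as in [10]. The cost estimates in Lemmas 16 and 17 remain valid after this reassignment. Moreover, Lemma 16 applied to $\{e,-e\}$ in the direction $e'$ gives $\lambda\ge\sqrt2$ for $s=1$ and $q=\infty$. So Theorem 14 also holds in this model, except possibly for $q=\infty$ and $1<s<2$, where we do not know whether $\sqrt2$ is tight.

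## 6 $k$-center Sets Clustering

For $cost_{\infty,1}$, combining Theorem 14 with a $2$-approximation for weighted $k$-center gives ratio $4$. The two factors of $2$ need not multiply if the algorithm may evaluate the local costs. We use the heaviest-first greedy method for weighted $k$-center [18], as does the decision procedure of [10]. The difference is that we open centroids instead of medians.

Let each $P_i$ have its own monotone norm, with $W_i$ and $\bar p_i$ as in Section 2, and let $s=\infty$.

**Algorithm 2** **cover**$(\mathcal P,k,r)$.

```
while some set is unassigned do
    Let P_i be an unassigned set with largest W_i (ties broken by index).
    if k centers are open or f(p̄_i, P_i) > r then return "fail"
    Open p̄_i, and assign to it every unassigned P_j with f(p̄_i, P_j) ≤ r.
return the clustering
```

▶ **Lemma 20.** *Any clustering returned by* **cover** *has cost at most $r$. If $r\ge2\,opt$, then* **cover** *does not fail.*

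**Proof.** The first claim is immediate. Suppose that $P_i$ and $P_j$ have the same center $c$ in an optimal clustering, and that $W_j\le W_i$. We allow $i=j$. By Observation 3,

$$f(\bar p_i,P_j)\le f(c,P_j)+W_j\|c-\bar p_i\|\le f(c,P_j)+f(c,P_i)\le2\,opt .$$

Thus, for $r\ge2\,opt$, each iteration assigns all remaining sets of the optimal cluster containing $P_i$. So there are at most $k$ iterations, and none of them fails. ◀

▶ **Theorem 21.** *In every dimension, minimizing the maximum of arbitrary monotone local costs has a $2$-approximation using polynomial time and polynomially many oracle calls. For $cost_{\infty,1}$, it runs in $O(dmn+m^2\log m)$ time, and a $(2+\varepsilon)$-approximation can be found in $O(dnk\log(\varepsilon^{-1}\log n))$ time.*

**Proof.** Compute and sort the $m^2$ values $f(\bar p_i,P_j)$, and add $-1$ to the list. The procedure fails at $-1$ and succeeds at the largest value. By bisection, find consecutive values $r^-<r^+$ at which it respectively fails and succeeds. Its behavior is the same for all $r\in[r^-,r^+)$, so Lemma 20 implies $r^+\le2\,opt$. We return the clustering found at $r^+$. For $cost_{\infty,1}$, the values take $O(dmn)$ time to compute, after which each call takes $O(m^2)$ time.

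For the faster algorithm, use Theorem 2 of [10], which gives a $2$-approximation for $cost_{\infty,\infty}$ in $O(dnk)$ time. Let $r_0$ be the cost of that solution. A sum of at most $n$ distances lies between their maximum and $n$ times their maximum, so $r_0\le2\,opt\le2nr_0$. Consider the values $r_0(1+\varepsilon/2)^j$, up to the first one that is at least $2nr_0$. By bisection, find a $j$ at which **cover** succeeds, such that either $j=0$ or it fails at $j-1$. By Lemma 20, the resulting cost is at most $(2+\varepsilon)\,opt$. There are $O(\log(\varepsilon^{-1}\log n))$ calls, and each takes $O(dnk)$ time. ◀

## References

1. M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *Proc. SODA*, pages 801–802, 2003.
2. M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proc. STOC*, pages 250–257, 2002.
3. L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le, and G. van Wordragen. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265, 2026.
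4. A. Douady and C. J. Earle. Conformally natural extension of homeomorphisms of the circle. *Acta Mathematica*, 157:23–48, 1986.
5. A. Driemel, J. Höckendorff, I. Psarros, C. Sohler, and D. Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.
6. T. Feder and D. H. Greene. Optimal algorithms for approximate clustering. In *Proc. STOC*, pages 434–444, 1988.
7. A. Filos-Ratsikas, P. Kanellopoulos, A. A. Voudouris, and R. Zhang. Settling the distortion of distributed facility location. arXiv:2301.01604, 2023.
8. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.
9. S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. In *Proc. STOC*, pages 291–300, 2004.
10. Md. B. Hossain and B. Raichel. Clustering point sets revisited. In *Proc. WADS*, 2025. doi:10.4230/LIPIcs.WADS.2025.38.
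11. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.
12. L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21(2):307–320, 1996.
13. A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *Journal of the ACM*, 57(2), 2010.
14. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.
15. F. Li, B. Yao, and P. Kumar. Group enclosing queries. *IEEE Transactions on Knowledge and Data Engineering*, 23(10), 2011.
16. Y. Li, F. Li, K. Yi, B. Yao, and M. Wang. Flexible aggregate similarity search. In *Proc. SIGMOD*, 2011.
17. A. Naor and K. Oleszkiewicz. Moments of the distance between independent random vectors. arXiv:1905.01274, 2019.
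18. J. Plesník. A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics*, 17(3):263–268, 1987.
19. C. Sohler and D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: Goodbye dimension. In *Proc. FOCS*, 2018. arXiv:1809.02961.
20. G. Xu and J. Xu. Efficient approximation algorithms for clustering point-sets. *Computational Geometry*, 43(1):59–66, 2010.
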